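\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\pr}{\mathfrak{r}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Polynomial inequalities of almost linear degree]
{Polynomial inequalities of almost linear degree representing polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $n$-dimensional polyhedron in $\R^n$ with $m\geq 2$ facets we
construct a description by $n$ polynomial inequalities of degree
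$O(n^5\,m\log m)$. A polytope cannot be described by fewer than $n$
inequalities, and among $n$ describing polynomials one has degree at least
$m/n$. So in every fixed dimension the degree bound is optimal up to a factor
of order $\log m$.
\end{abstract}

\maketitle

\section{Introduction}
The theorem of Br\"ocker and Scheiderer (see \cite{Br}, \cite{Sch},
\cite{BCR}) says that $l=n(n+1)/2$ polynomials are enough to write any basic
closed semi-algebraic subset of $\R^n$ in the form
\begin{equation*}
  \cP(\pp_1,\dots,\pp_l):=\{x\in\R^n : \pp_1(x)\geq 0,\dots,\pp_l(x)\geq 0\}.
\end{equation*}
For polyhedra fewer are needed. Bernig \cite{Be} described every convex
polygon by two polynomials, and Gr\"otschel and Henk \cite{GH} constructed at
most $n^n$ polynomials for a simple $n$-dimensional polytope. Bosse,
Gr\"otschel and Henk \cite{BGH} obtained $2n-2$ polynomials for pointed cones,
$2n-1$ for polytopes and $2n$ for polyhedra, and they conjectured that $n$ is
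the correct number for polytopes. Averkov and Henk confirmed this for simple
polytopes \cite{AH2} and in dimension three \cite{AH1}. Finally, Averkov and
Br\"ocker \cite{ABr} proved that $n$ polynomials suffice for every
$n$-dimensional polyhedron.

Much less is known about the degrees. In the constructions just mentioned they
depend on the metric shape of the polyhedron, and Averkov and Br\"ocker point
out that their method gives no bound in terms of the complexity of the input.
For degree bounds in the general semi-algebraic setting see \cite{BM}. In the
plane, Averkov and Bey \cite{ABe} showed that asymptotically $m/k$ polynomials
of degree at most $k$ are necessary and sufficient for an $m$-gon, as long as
$k\leq m/\log_2m$. They asked what happens between this range and the degree
at which two polynomials begin to suffice.

There are two obstructions in all dimensions \cite[Proposition 2.1]{GH}. If
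$\cP(\pp_1,\dots,\pp_l)$ is an $n$-dimensional polyhedron with $m$ facets,
then at least $n$ of the $\pp_i$ vanish at each vertex, and each facet
defining affine function divides one of the $\pp_i$. Hence $l\geq n$ for
polytopes, and always
\begin{equation}
  \deg\pp_1+\dots+\deg\pp_l\geq m.
\label{eq:lower}
\end{equation}
Here we show that the minimal number of polynomials can be combined with
degrees that come close to \eqref{eq:lower}.

Throughout, a form is a homogeneous polynomial, and the constants in the
$O$-notation are absolute. We begin with cones.

\begin{theorem}
Let $C\subset\R^d$, $d\geq 2$, be a $d$-dimensional pointed polyhedral cone
given by $m$ homogeneous linear inequalities. Then one can construct $d-1$
forms $\pp_2,\dots,\pp_d$ of even degree $O(d^5\,m\log m)$ with
\begin{equation*}
  C\cup(-C)=\cP(\pp_2,\dots,\pp_d).
\end{equation*}
For a suitable linear form $\pp_1$ we have $C=\cP(\pp_1,\dots,\pp_d)$.
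\label{thm:cones}
\end{theorem}

Passing to an affine section gives the statement for polytopes.

\begin{theorem}
Let $P\subset\R^n$ be an $n$-dimensional polytope with $m$ facets. Then one
can construct $n$ polynomials $\pp_1,\dots,\pp_n$ of degree $O(n^5\,m\log m)$
with $P=\cP(\pp_1,\dots,\pp_n)$.
\label{thm:polytopes}
\end{theorem}

Unbounded polyhedra need no extra inequality.

\begin{corollary}
The conclusion of Theorem \ref{thm:polytopes} holds for every $n$-dimensional
polyhedron $P\subset\R^n$ with $m\geq2$ facets.
\label{cor:polyhedra}
\end{corollary}

No simplicity or general position is assumed, and the degree bound is
independent of the shape of $P$. By \eqref{eq:lower} it is best possible for
fixed $n$, up to a factor of order $\log m$. In particular, the threshold in
the question of Averkov and Bey lies between $m/2$ and $O(m\log m)$. The
polynomials are written down in Definitions \ref{def:rational} and
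\ref{def:polynomials}. Apart from the data of the polyhedron, they involve two
scaling factors which only have to be small enough.

In Section 2 we attach to the inequalities of $C$ a matrix with polynomial
entries and compare the volumes spanned by its rows. The sets of $a$ rows form
what we call level $a$, and the signs of the inequalities at a point can be
recovered from the dominant terms on the levels $1,\dots,d$. In Section 3 we
assign a sign to each level and use $d-1$ inequalities to force these signs to
agree. The dominant terms of one level may also disagree with each other. The
main point is that this case can be excluded by subtracting a penalty from the
same $d-1$ inequalities. Section 4 lists some open questions.

\section{Comparing volumes}
For basic facts on polyhedra we refer to \cite{Zi}. Let
\begin{equation*}
  C=\{x\in\R^d : l_i(x)\geq 0,\ 1\leq i\leq m\}
\end{equation*}
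be as in Theorem \ref{thm:cones}, with non-zero linear forms $l_i$. Since $C$
is pointed, the $l_i$ span the dual space, and so $m\geq d\geq 2$. An
\emph{$a$-set} is a subset of $\{1,\dots,m\}$ with $a$ elements, and we write
$S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. We put
\begin{equation*}
  K:=m^d\quad\text{and}\quad\theta:=\frac{1}{2d^2}.
\end{equation*}
We shall use freely that $K$ is an upper bound for $4$, $m$, $d^2$, $2^d$ and
$d!$. For $a\leq d$ it also bounds the number of $a$-sets and the number of
pairs $(S,i)$ consisting of an $(a-1)$-set and an index.

A \emph{flat} is an intersection of some of the hyperplanes $\ker l_i$, the
empty intersection being $\R^d$. Every flat is spanned by the one-dimensional
flats contained in it. For $x\neq 0$ let
\begin{equation*}
  J(x):=\{i : l_i(x)\neq 0\},\qquad
  L(x):=\bigcap_{i\notin J(x)}\ker l_i,\qquad r(x):=\dim L(x).
\end{equation*}
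We choose one non-zero vector on each one-dimensional flat and call the
resulting finite set $\cV$. For $v\in\cV$ and $1\leq i\leq m$ let
\begin{equation*}
  \beta_v(x):=\prod_{j\in J(v)}l_j(x)^2,\qquad
  Z_i(x):=\left(l_i(v)\,\frac{\beta_v(x)}{l_i(x)}\right)_{v\in\cV}\in\R^{\cV}.
\end{equation*}
The entries of $Z_i$ are polynomials. Weighting a vertex by a product over the
facets that miss it is a familiar device. It occurs in the barycentric
coordinates of Wachspress and Warren \cite{Wa} and in the gluing step of
\cite{ABr}.

For a set $S$ of indices let $Z_S:=\bigwedge_{i\in S}Z_i$. We equip the
exterior algebra of $\R^{\cV}$ with the $\ell_1$-norm $\norm{\cdot}$ with
respect to its standard basis. It satisfies
$\norm{\omega\wedge\omega'}\leq\norm{\omega}\,\norm{\omega'}$. The reason for
this choice of norm is that the volume $\norm{Z_S}$ has a signed version which
is a polynomial, namely
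\begin{equation*}
  y_S(x):=\sum_{W\subset\cV,\ |W|=|S|}
  \bigl|\det(l_i(v))_{i\in S,\,v\in W}\bigr|\,
  \frac{\prod_{v\in W}\beta_v(x)}{\prod_{i\in S}l_i(x)},\qquad y_\emptyset:=1.
\end{equation*}

\begin{lemma}\hfill
\begin{enumerate}
\item[{\rm i)}] The function $y_S$ is the product of $\prod_{i\in S}l_i$ and
an even polynomial which is non-negative on $\R^d$. We have
$\deg y_S\leq 2m|S|$ and $|y_S|=\norm{Z_S}$.
\item[{\rm ii)}] Let $x\neq0$. Then $Z_i(x)\neq 0$ if and only if
$i\in J(x)$, and the $Z_i(x)$ span a space of dimension $r(x)$. There is a
linear functional $\tau$ on $\R^{\cV}$ with $\tau(Z_i(x))=1$ for all
$i\in J(x)$.
\end{enumerate}
\label{lem:basic}
\end{lemma}

\begin{proof}
i) If the determinant belonging to $W$ is non-zero, then there is a bijection
$i\mapsto v_i$ from $S$ to $W$ with $l_i(v_i)\neq0$, and $l_i^2$ is one of the
factors of $\beta_{v_i}$. This gives the factorisation and the degree. The
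summands of $y_S(x)$ never have opposite signs, and up to sign they are the
coordinates of $Z_S(x)$. Hence $|y_S|=\norm{Z_S}$.

ii) If $v\notin L(x)$, then $\beta_v$ has a factor $l_j^2$ with $l_j(x)=0$,
and so the $v$-th entry of every $Z_i(x)$ vanishes. If $v\in L(x)$, then
$\beta_v(x)>0$, and $l_i(v)=0$ for $i\notin J(x)$. Thus the matrix with rows
$Z_i(x)$ arises from $(l_i(v))_{i\in J(x),\,v\in\cV\cap L(x)}$ by scaling rows
and columns with non-zero factors and adding zero rows and columns. As
$\cV\cap L(x)$ spans $L(x)$, the first two assertions follow. Finally, write
$x=\sum_{v\in\cV\cap L(x)}t_v\beta_v(x)\,v$ and put
$\tau(z):=\sum_{v\in\cV\cap L(x)}t_vz_v$.
\end{proof}

For the rest of this section we fix $x\neq0$, omit it from the notation, and
write $r=r(x)$. For $0\leq a\leq r$ let
\begin{equation*}
  Y_a:=\max_{|S|=a}|y_S|>0.
\end{equation*}
An $a$-set $S$ is called \emph{maximal} if $|y_S|=Y_a$, and \emph{large} if
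$|y_S|\geq\theta\,Y_a$. A \emph{best extension} of $S$ is an index $j$
maximising $\norm{Z_S\wedge Z_j}$. The next two lemmas are $\ell_1$-versions
of standard arguments on submatrices of maximal volume and their greedy
selection (cf.~\cite{GT}, \cite{CM}).

\begin{lemma}
Let $1\leq a\leq r$, and let $S$ be an $(a-1)$-set with $y_S\neq 0$.
\begin{enumerate}
\item[{\rm i)}] If $S$ is maximal and $i\notin S$ belongs to some maximal
$a$-set, then one of the sets $S+i$ and $S-s+i$, $s\in S$, is large.
\item[{\rm ii)}] If $j$ is a best extension of $S$, then $j\notin S$ and
$|y_{S+j}|/Y_a\geq a^{-2}\,|y_S|/Y_{a-1}$.
\end{enumerate}
\label{lem:exchange}
\end{lemma}

\begin{proof}
We first show that every $z\in\R^{\cV}$ has a decomposition
$z=\sum_{s\in S}c_sZ_s+z'$, depending linearly on $z$, such that
\begin{equation}
  |c_s|\leq\frac{\norm{Z_{S-s}\wedge z}}{|y_S|},\qquad
  \norm{z'}\leq a\,\frac{\norm{Z_S\wedge z}}{|y_S|}.
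\label{eq:decomposition}
\end{equation}
Let $W\subset\cV$, $|W|=a-1$, be such that the coordinate $(Z_S)_W$ is
non-zero. Exactly one linear combination of the $Z_s$ agrees with $z$ on $W$.
By Cramer's rule its coefficients are $\pm(Z_{S-s}\wedge z)_W/(Z_S)_W$, and in
an entry $v\notin W$ it differs from $z$ by
$\pm(Z_S\wedge z)_{W\cup\{v\}}/(Z_S)_W$. We average these decompositions with
the weights $|(Z_S)_W|/|y_S|$. Each $a$-element subset of $\cV$ occurs at most
$a$ times as $W\cup\{v\}$, and \eqref{eq:decomposition} follows.

i) Let $S'$ be a maximal $a$-set containing $i$, and decompose $z=Z_i$. Then
\begin{equation*}
  1=\frac{\norm{Z_{S'-i}\wedge Z_i}}{Y_a}
  \leq\sum_{s\in S}|c_s|+\frac{Y_{a-1}\norm{z'}}{Y_a}
  \leq\sum_{s\in S}\frac{|y_{S-s+i}|}{Y_{a-1}}+a\,\frac{|y_{S+i}|}{Y_a}.
\end{equation*}
Since $(2a-1)\theta<1$, one of the sets on the right is large.

ii) Let $S'$ be a maximal $a$-set. The $a$ vectors $Z_i-Z_i'$, $i\in S'$, lie
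in a space of dimension $a-1$. Hence $\sum_{i\in S'}t_iZ_i=\sum_{i\in S'}t_iZ_i'$
for certain $t_i\in[-1,1]$, one of which, say $t_{i_0}$, equals $1$. So
\begin{equation*}
  Y_a=\Bigl\Vert Z_{S'-i_0}\wedge\sum_{i\in S'}t_iZ_i'\Bigr\Vert
  \leq Y_{a-1}\,a^2\,\frac{\norm{Z_S\wedge Z_j}}{|y_S|}.\qedhere
\end{equation*}
\end{proof}

Next we isolate the sign of a single inequality. Let $f_{S,i}:=y_S\,y_{S+i}$
for $i\notin S$, and $f_{S,i}:=0$ for $i\in S$. By Lemma \ref{lem:basic} i),
$f_{S,i}$ is the product of $l_i$ and a non-negative even polynomial. For
$1\leq a\leq d$ we define the polynomials
\begin{equation*}
  g_a(i):=\sum_{|S|=a-1}f_{S,i},\qquad V_a:=\sum_{i=1}^m g_a(i)^2 .
\end{equation*}
Scaling all vectors of $\cV$ by a small common factor, we may and do assume
that $V_a\leq1$ on the unit sphere for all $a$. At our point $x$ we have
$V_a=0$ for $a>r$. For $1\leq a\leq r$ let
$F_a:=\max\{|f_{S,i}| : |S|=a-1,\ 1\leq i\leq m\}$. Lemma \ref{lem:exchange}
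ii) and the absence of cancellation in $g_a(i)$ give
\begin{equation}
  d^{-2}\,Y_{a-1}Y_a\leq F_a\leq Y_{a-1}Y_a,\qquad
  F_a\leq\sqrt{V_a}\leq K F_a.
\label{eq:sizes}
\end{equation}
In particular $V_a>0$, and we can set
\begin{equation*}
  \gamma_a(i):=\frac{g_a(i)}{\sqrt{V_a}},\qquad
  \norm{z}_a:=\frac{1}{\sqrt{V_a}}\sum_{|S|=a-1}|y_S|\,\norm{Z_S\wedge z}.
\end{equation*}
Then $\gamma_a$ is a Euclidean unit vector, $\gamma_a(i)$ is zero or has the
sign of $l_i(x)$, and $\norm{\cdot}_a$ is a seminorm on $\R^{\cV}$ with
$\norm{Z_i}_a=|\gamma_a(i)|\leq 1$.

\begin{lemma}
Let $0\leq k\leq r$ and let $S_k$ be a maximal $k$-set. For $a=k+1,\dots,r$
let $j_a$ be a best extension of $S_{a-1}$, and let $S_a:=S_{a-1}+j_a$. Then
every $z$ in the span of $Z_1,\dots,Z_m$ has a unique representation
\begin{equation*}
  z=\sum_{s\in S_k}\lambda_sZ_s+\sum_{a=k+1}^r\mu_aZ_{j_a},
\end{equation*}
and, with $\max\emptyset:=0$,
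\begin{equation*}
  \sum_{a=k+1}^r|\mu_a|\leq K^6\max\{\norm{z}_a : k<a\leq r,\ \mu_a\neq0\}.
\end{equation*}
\label{lem:greedy}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:exchange} ii) we have
$|y_{S_a}|\geq Y_a/(d!)^2\geq Y_a/K^2$ for $k\leq a\leq r$. In particular, the
$Z_s$, $s\in S_r$, form a basis of the span. For $a>k$ we take the exterior
product of the representation with $Z_{S_{a-1}}$. Since $j_a$ is a best
extension, this yields
\begin{equation*}
  |\mu_a|\leq\frac{\norm{Z_{S_{a-1}}\wedge z}}{|y_{S_a}|}+\sum_{b>a}|\mu_b|.
\end{equation*}
By \eqref{eq:sizes} the fraction is at most
$\sqrt{V_a}\,\norm{z}_a/|y_{S_{a-1}}y_{S_a}|\leq K^5\norm{z}_a$. So, if $M$
denotes the maximum in the assertion, then
$|\mu_a|\leq K^5M+\sum_{b>a}|\mu_b|$ for all $a>k$, trivially so when
$\mu_a=0$. Descending induction gives $\sum_a|\mu_a|\leq2^dK^5M\leq K^6M$.
\end{proof}

The last lemma of this section says that if $\gamma_a$ has little overlap with
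the other vectors $\gamma_b$, then all rows that are significant for
$\gamma_a$ nearly coincide.

\begin{lemma}
Let $1\leq a\leq r$ and $\delta\geq0$, and suppose that
$\gamma_a(i)\gamma_b(i)\leq\delta$ for all $i$ and all
$b\in\{1,\dots,r\}\setminus\{a\}$. Then for every seminorm $\nu$ on
$\R^{\cV}$ and all indices $i,j$,
\begin{equation*}
  |\gamma_a(i)\gamma_a(j)|\cdot|\nu(Z_i)-\nu(Z_j)|
  \leq K^{20}\,\delta\,\max_{1\leq t\leq m}\nu(Z_t).
\end{equation*}
\label{lem:coincide}
\end{lemma}

\begin{proof}
We may assume $\gamma_a(i)\gamma_a(j)\neq0$, so that $i,j\in J(x)$. We use
Lemma \ref{lem:greedy} with $k=0$ three times. For $z=Z_{j_a}$ it gives
$|\gamma_a(j_a)|\geq K^{-6}$, and hence $\norm{Z_{j_a}}_b\leq K^6\delta$ for
$b\neq a$. For $z=Z_i=\sum_b\mu_bZ_{j_b}$ it gives $|\mu_a|\leq K^6$. Thus
$z=Z_i-\mu_aZ_{j_a}$ satisfies
\begin{equation*}
  \norm{z}_b\leq\frac{\delta}{|\gamma_a(i)|}+K^{12}\delta
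  \leq\frac{2K^{12}\delta}{|\gamma_a(i)|},\qquad b\neq a.
\end{equation*}
As the $a$-th coefficient of this $z$ vanishes, the third application shows
$\sum_{b\neq a}|\mu_b|\leq 2K^{18}\delta/|\gamma_a(i)|$.

The functional $\tau$ of Lemma \ref{lem:basic} gives $\sum_b\mu_b=1$, and
therefore $Z_i-Z_{j_a}=\sum_{b\neq a}\mu_b(Z_{j_b}-Z_{j_a})$. It follows that
\begin{equation*}
  |\gamma_a(i)|\,\nu(Z_i-Z_{j_a})\leq4K^{18}\,\delta\,\max_t\nu(Z_t).
\end{equation*}
The same holds with $j$ in place of $i$. Since $|\gamma_a(\cdot)|\leq1$ and
$8\leq K^2$, the triangle inequality finishes the proof.
\end{proof}

\section{Combining sign conditions}
In this section we work on the unit sphere of $\R^d$. We fix the even integer
\begin{equation*}
  N:=2d^2\,\lceil160\log_2K\rceil=O(d^3\log m).
\end{equation*}
Since $(1+\theta)^{1/\theta}\geq2$, it satisfies
\begin{equation}
  (1+\theta)^N\geq K^{160}\quad\text{and}\quad 2^{N-1}>K.
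\label{eq:N}
\end{equation}

\begin{definition}
For $1\leq a\leq d$ let
\begin{equation*}
  G_a:=\sum_{|S|=a}y_S^N,\qquad
  H_a:=\sum_{|S|=a-1}\,\sum_{i=1}^m f_{S,i}^N.
\end{equation*}
At unit vectors $x$ with $r(x)\geq a$ let
\begin{align*}
  s_a&:=\frac{\sqrt{V_a}}{H_a}\sum_{|S|=a-1}\,\sum_{i=1}^m f_{S,i}^{N-1}, &
  A_a&:=\sum_{i,j}\gamma_a(i)^2\gamma_a(j)^2
        \bigl(\gamma_a(i)-\gamma_a(j)\bigr)^4,\\
  T_a&:=\frac{1}{G_a}\sum_{|S|=|S'|=a}(y_S-y_{S'})^N, &
  D_a&:=\sum_{i,j}\gamma_a(i)^2\gamma_a(j)^2
        \bigl(\gamma_a(i)^2-\gamma_a(j)^2\bigr)^2.
\end{align*}
For $2\leq b\leq d$, $1\leq a<b$, and unit vectors $x$ with $r(x)\geq b$ let
\begin{equation*}
  \kappa_{ab}:=\sum_{i=1}^m\gamma_a(i)\gamma_b(i)+\sqrt{V_aV_b},\qquad
  \sigma_b:=\sum_{a<b}\kappa_{ab}\,s_as_b,\qquad
  \rho_b:=\sum_{a<b}\kappa_{ab}^2,
\end{equation*}
and finally
\begin{equation*}
  \pr_b:=\sigma_b-\frac{\rho_b}{8dK}\,
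  \sum_{a=1}^{b}T_a\,\frac{A_a+\rho_b}{D_a+\rho_b}.
\end{equation*}
\label{def:rational}
\end{definition}

Since $\kappa_{ab}\sqrt{V_aV_b}=\sum_ig_a(i)g_b(i)+V_aV_b$, all square roots
cancel in $\pr_b$, and so $\pr_b$ is a rational function. Under $x\mapsto-x$
the $s_a$ change sign, while the other functions introduced in Definition
\ref{def:rational} are invariant. The numbers $T_a$, $A_a$, $D_a$ and all
products $\gamma_a(i)\gamma_b(i)$ are non-negative. From \eqref{eq:sizes},
$V_a\leq1$ and $\sum_i\gamma_a(i)^2=1$ we get
\begin{equation}
  0<\kappa_{ab}\leq2,\qquad D_a\leq1,\qquad|s_a|\leq K^2.
\label{eq:bounds}
\end{equation}

The term $\sigma_b$ compares the sign $s_b$ of level $b$ with the signs of the
earlier levels. The rest of $\pr_b$ is the penalty. As in the approximation of
a polytope by a sum of even powers \cite[Lemma 2.6]{GH}, the function $T_a$ is
moderate on $C$, but it becomes huge when two large $a$-sets have opposite
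signs. The factor $\rho_b$ keeps the penalty below $\sigma_b$ on $C$. Where
this factor is too small for the penalty to act outside $C$, Lemma
\ref{lem:coincide} will show that the last fraction makes up for it.

\begin{lemma}
If $x\in C$ is a unit vector and $2\leq b\leq r(x)$, then
$\pr_b(x)\geq\rho_b(x)/4>0$.
\label{lem:inside}
\end{lemma}

\begin{proof}
All $y_S$, $f_{S,i}$ and $\gamma_a(i)$ are non-negative at $x$. Hence
$s_a\geq\sqrt{V_a}/F_a\geq1$, and by \eqref{eq:bounds} we get
$\sigma_b\geq\sum_{a<b}\kappa_{ab}\geq\rho_b/2$. Moreover $A_a\leq D_a$, and
$(y_S-y_{S'})^N\leq y_S^N+y_{S'}^N$ gives $T_a\leq2K$. So the penalty is at
most $\rho_b/4$.
\end{proof}

\begin{lemma}
Let $x$ be a unit vector with $r=r(x)\geq2$. If $\pr_b(x)\geq0$ for
$2\leq b\leq r$, then $x\in C\cup(-C)$.
\label{lem:outside}
\end{lemma}

\begin{proof}
By \eqref{eq:bounds} we have $\sigma_b\leq2dK^4$. So the hypothesis implies,
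for $2\leq b\leq r$ and $1\leq a\leq b$,
\begin{equation}
  \sigma_b\geq0\quad\text{and}\quad
  T_a\,\rho_b\,\frac{A_a+\rho_b}{D_a+\rho_b}\leq16d^2K^5\leq K^8.
\label{eq:hypothesis}
\end{equation}
Call level $a$ \emph{mixed} if there are large $a$-sets $S,S'$ with
$y_Sy_{S'}<0$. One of the two sets can then be chosen maximal, and by
\eqref{eq:N}
\begin{equation}
  T_a\geq(1+\theta)^N/K\geq K^{159}\quad\text{if level $a$ is mixed.}
\label{eq:mixed}
\end{equation}
Let $k$ be the largest $b\in\{2,\dots,r\}$ with $\rho_b\geq K^{-74}$, and let
$k:=0$ if there is no such $b$. For $k<a\leq r$ put
\begin{equation*}
  I_a:=\{i : |\gamma_a(i)|\geq K^{-8}\}.
\end{equation*}

\smallskip
\emph{Step 1. No level $a$ with $1\leq a\leq k$ is mixed.} Since $D_a\leq1$,
we have
\begin{equation*}
  \rho_k\,\frac{A_a+\rho_k}{D_a+\rho_k}\geq\frac{\rho_k^2}{1+\rho_k}
  \geq K^{-149}.
\end{equation*}
Hence $T_a\leq K^{157}$ by \eqref{eq:hypothesis}, and the claim follows from
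\eqref{eq:mixed}. For $0\leq a\leq k$ let $\chi_a\in\{1,-1\}$ be the common
sign of the $y_S$ for the large $a$-sets $S$. Note that $\chi_0=1$.

\smallskip
\emph{Step 2. For $k<a\leq r$, the numbers $l_i(x)$, $i\in I_a$, have a common
sign.} Let $\delta$ be the largest of the numbers $\kappa_{a'a}$, $a'<a$, and
$\kappa_{aa'}$, $a<a'\leq r$. Then $\delta^2\leq\rho_b$ for some $b$ with
$\max\{a,2\}\leq b\leq r$. As $b>k$, we have $\delta\leq K^{-37}$. Lemma
\ref{lem:coincide} applies with this $\delta$, and for $\nu=\norm{\cdot}_a$ it
yields
\begin{equation}
  D_a\leq K^{40}\delta^2\sum_{i,j}\bigl(|\gamma_a(i)|+|\gamma_a(j)|\bigr)^2
  \leq4m\,K^{40}\delta^2\leq K^{42}\rho_b.
\label{eq:small}
\end{equation}

Let $S$ be a maximal $(a-1)$-set and $j$ a best extension of $S$. By Lemma
\ref{lem:exchange} ii) and \eqref{eq:sizes} we have
$|y_{S+j}|\geq2\theta\,Y_a$ and $|\gamma_a(j)|\geq K^{-2}$. In particular
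$j\in I_a$. Suppose that $l_i(x)l_j(x)<0$ for some $i\in I_a$. Lemma
\ref{lem:coincide} with $\nu(z)=\norm{Z_S\wedge z}$ gives
\begin{equation*}
  \bigl|\,\norm{Z_S\wedge Z_i}-|y_{S+j}|\,\bigr|
  \leq K^{16}K^{20}K^{-37}\,|y_{S+j}|\leq\tfrac12\,|y_{S+j}|.
\end{equation*}
So $S+i$ and $S+j$ are large $a$-sets, and by Lemma \ref{lem:basic} i) level
$a$ is mixed. On the other hand, the summand of $A_a$ belonging to $(i,j)$ is
at least $K^{-64}$. Together with \eqref{eq:small} this shows
\begin{equation*}
  \rho_b\,\frac{A_a+\rho_b}{D_a+\rho_b}\geq\frac{K^{-64}}{K^{42}+1}
  \geq K^{-107}.
\end{equation*}
Now \eqref{eq:hypothesis} gives $T_a\leq K^{115}$, contradicting
\eqref{eq:mixed}.

\smallskip
\emph{Step 3. After replacing $x$ by $-x$ if necessary, all the signs found in
Steps 1 and 2 are positive.} Fix $1\leq a\leq r$ and consider the terms
$f_{S,i}$ with $|S|=a-1$ and $|f_{S,i}|\geq F_a/2$. If $a\leq k$, then for
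each of them $S$ and $S+i$ are large by \eqref{eq:sizes}, and so the term has
the sign $\chi_{a-1}\chi_a$. If $a>k$, then $|\gamma_a(i)|\geq1/(2K)$, so
$i\in I_a$ and the term has the sign found in Step 2. By \eqref{eq:N} the
remaining terms contribute less than $F_a^{N-1}$ in absolute value to
$\sum f_{S,i}^{N-1}$. In both cases, therefore, $s_a$ is non-zero and has the
sign just described.

Since the $\pr_b$ are even and $s_1$ is odd, we may assume $s_1>0$. From
$\sigma_b=s_b\sum_{a<b}\kappa_{ab}s_a\geq0$ we get $s_b>0$ for all $b\leq r$
by induction. Thus
\begin{equation}
  \chi_a=1\ \text{ for }a\leq k,\qquad
  l_i(x)>0\ \text{ for }i\in I_{k+1}\cup\dots\cup I_r.
\label{eq:positive}
\end{equation}

\smallskip
\emph{Step 4. If $a\leq k$ and $i$ belongs to a maximal $a$-set, then
$l_i(x)>0$.} We use induction on $a$, the case $a=0$ being void. Let $S$ be a
maximal $(a-1)$-set, so that $l_s(x)>0$ for $s\in S$. We may assume
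$i\notin S$. By Lemma \ref{lem:exchange} i) there is a large set $S'$ with
$i\in S'\subset S+i$. By \eqref{eq:positive} we have $y_{S'}>0$, and Lemma
\ref{lem:basic} i) gives $l_i(x)>0$.

\smallskip
\emph{Step 5. We have $l_i(x)>0$ for all $i\in J(x)$.} In view of
\eqref{eq:positive} we may assume $\norm{Z_i}_a<K^{-8}$ for $k<a\leq r$. Let
$S$ be a maximal $k$-set. By Lemma \ref{lem:greedy},
\begin{equation*}
  Z_i=\sum_{s\in S}\lambda_sZ_s+\sum_{a>k}\mu_aZ_{j_a}
  \quad\text{with}\quad\sum_{a>k}|\mu_a|\leq K^{-2}\leq\frac{1}{4d}.
\end{equation*}
Applying $\tau$ we find $\sum_{s\in S}\lambda_s\geq3/4$. So $S$ is non-empty,
and $\lambda_s\geq3/(4d)$ for some $s\in S$. Consequently
\begin{equation*}
  \norm{Z_{S-s}\wedge Z_i}\geq\Bigl(\frac{3}{4d}-\frac{1}{4d}\Bigr)Y_k
  \geq\theta\,Y_k.
\end{equation*}
Hence $S-s+i$ is a large $k$-set, and $y_{S-s+i}>0$ by \eqref{eq:positive}.
By Step 4 this forces $l_i(x)>0$. Thus $x\in C$.
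\end{proof}

It remains to clear denominators and to cut off the one-dimensional flats
outside $C\cup(-C)$, which Lemma \ref{lem:outside} does not cover.

\begin{definition}
For $2\leq b\leq d$ let $U_b:=\prod_{a=1}^bV_a^4$ and
\begin{equation*}
  \PP_b:=\pr_b\;U_b^2\,\prod_{a=1}^b\bigl(G_a\,H_a\,U_b\,(D_a+\rho_b)\bigr).
\end{equation*}
Furthermore, let $h:=\sum_{v\in\cV\setminus(C\cup(-C))}\beta_v$.
\label{def:polynomials}
\end{definition}

\begin{proof}[Proof of Theorem \ref{thm:cones}]
The polynomials $y_S$, $f_{S,i}$ and $V_a$ have degree $O(dm)$. For $a\leq b$,
the functions $U_b$, $U_b\rho_b$, $U_bA_a$ and $U_bD_a$ are polynomials of
degree $O(d^2m)$. Hence $\PP_b/U_b$ is a sum of products of $O(d)$
polynomials, each of degree $O(dmN)$. So $\PP_b$ is an even polynomial which
is divisible by $U_b$, and
\begin{equation*}
  \deg\PP_b=O(d^2mN)=O(d^5\,m\log m).
\end{equation*}
Let $x$ be a unit vector. If $r(x)<b$, then $V_b(x)=0$ and so $\PP_b(x)=0$. If
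$r(x)\geq b$, then $\PP_b(x)$ is a positive multiple of $\pr_b(x)$. Lemmas
\ref{lem:inside} and \ref{lem:outside} therefore show that
\begin{equation}
  x\in\cP(\PP_2,\dots,\PP_d)\quad\Longleftrightarrow\quad
  x\in C\cup(-C)\ \text{ or }\ r(x)=1.
\label{eq:almost}
\end{equation}

We remove the surplus points by subtracting a small multiple of a high power,
a device also used in \cite{ABr}. We claim that there is an $\varepsilon>0$
with
\begin{equation}
  \PP_2(x)\geq2\varepsilon\,h(x)^{3N}\quad\text{for all unit vectors }x\in C.
\label{eq:epsilon}
\end{equation}
Recall that $\beta_v(x)>0$ exactly when $v\in L(x)$. So both sides of
\eqref{eq:epsilon} vanish if $r(x)=1$, and we may assume $r(x)\geq2$. Let
$\gtrsim$ denote an inequality up to a positive factor independent of $x$.

For each unit vector $x\in C$ the face $C\cap L(x)$ contains an extreme ray of
$C$. By compactness there is thus always a $v\in\cV\cap(C\cup(-C))$ with
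$\beta_v(x)\gtrsim1$. Every other $v'\in\cV$ is linearly independent of $v$,
so the determinant belonging to $W=\{v,v'\}$ is non-zero for some $2$-set $S$.
Since the $l_i$ are bounded on the sphere, the definition of $y_S$ gives
$Y_1\gtrsim1$ and $Y_2\gtrsim h$. By \eqref{eq:sizes} it follows that
\begin{equation*}
  G_1,H_1,V_1\gtrsim1,\qquad G_2,H_2\gtrsim h^N,\qquad
  \rho_2\geq V_1V_2\gtrsim h^2,\qquad U_2\gtrsim h^8.
\end{equation*}
With Lemma \ref{lem:inside} we obtain $\PP_2\gtrsim h^{2N+38}\gtrsim h^{3N}$,
which is \eqref{eq:epsilon}.

If $r(x)=1$ and $x\notin C\cup(-C)$, then $\PP_2(x)=0$ and $h(x)>0$. So by
\eqref{eq:almost} and \eqref{eq:epsilon} the even polynomials
\begin{equation*}
  \PP_2-\varepsilon\,h^{3N},\ \PP_3,\ \dots,\ \PP_d
\end{equation*}
describe $C\cup(-C)$ on the unit sphere. Note that $\deg h^{3N}\leq6mN$.
Multiplying their homogeneous parts by suitable powers of
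$x_1^2+\dots+x_d^2$ turns these polynomials into forms $\pp_2,\dots,\pp_d$ of
positive even degree $O(d^5\,m\log m)$ with the same values on the sphere.
Then $C\cup(-C)=\cP(\pp_2,\dots,\pp_d)$. Finally, $\pp_1:=l_1+\dots+l_m$ is
non-negative on $C$ and negative on $(-C)\setminus\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polytopes} and Corollary
\ref{cor:polyhedra}]
Write $P=\{x\in\R^n : u_i\cdot x\leq c_i,\ 1\leq i\leq m\}$, and suppose first
that $P$ contains no line. Then
\begin{equation*}
  C=\{(x_0,x)\in\R^{n+1} : x_0\geq0,\ c_ix_0-u_i\cdot x\geq0,\ 1\leq i\leq m\}
\end{equation*}
is an $(n+1)$-dimensional pointed cone given by $m+1$ inequalities, and
$x\in P$ if and only if $(1,x)\in C\cup(-C)$. Substituting $x_0=1$ in the $n$
forms of even degree provided by Theorem \ref{thm:cones} gives the required
polynomials.

In general, $P$ is linearly equivalent to $P'\times\R^{n-n'}$, where $P'$ is a
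line-free polyhedron of dimension $n'\geq1$ with $m$ facets. The $n'\leq n$
polynomials for $P'$ also describe $P$, and we may repeat one of them to get
$n$ polynomials.
\end{proof}

\begin{remark}\hfill
\begin{enumerate}
\item[{\rm i)}] With strict inequalities the same polynomials describe the
interior of $P$. Indeed, $\pp_2,\dots,\pp_d$ are positive on the interior of
$C$ by Lemma \ref{lem:inside} and \eqref{eq:epsilon}, and $\pp_d$ vanishes on
the boundary of $C$.
\item[{\rm ii)}] If the $l_i$ have rational coefficients, then $\cV$ and
$\varepsilon$ can be chosen rational, and all the polynomials have rational
coefficients.
\item[{\rm iii)}] Because of the degree bound, the existence statement of
Corollary \ref{cor:polyhedra} is a first-order sentence for each $n$ and $m$.
By the Tarski--Seidenberg principle \cite{BCR} it holds over every real closed
field. As noted in \cite{ABr}, the method used there does not extend to such
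fields.
\end{enumerate}
\end{remark}

\section{Outlook}
Let $\Delta(n,m)$ be the least integer such that every $n$-dimensional
polytope with $m$ facets can be described by $n$ polynomial inequalities of
degree at most $\Delta(n,m)$. For $m>n\geq2$ we now have
\begin{equation*}
  m/n\leq\Delta(n,m)=O(n^5\,m\log m).
\end{equation*}
The logarithm enters only through the exponent $N$, which has to let a single
term outweigh a power of $K$. We do not know whether $\Delta(n,m)$ is linear
in $m$ for fixed $n$, and we have not tried to optimise the power of $n$.

The representations in \cite{GH} and \cite{BGH} were motivated by
combinatorial optimisation. From that point of view, Theorem
\ref{thm:polytopes} shows that passing from $m$ linear to $n$ polynomial
inequalities raises the sum of the degrees only by a factor $O(n^6\log m)$.
Our formulas, however, are sums over sets of facets and rays, and the number
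of summands can be exponential in the dimension. It would be interesting to
find $n$ polynomials of comparable degree that can be evaluated with a number
of arithmetic operations polynomial in $n$ and $m$.

\begin{thebibliography}{99}

\bibitem{ABe}
G.~Averkov and C.~Bey, \emph{Description of polygonal regions by polynomials
of bounded degree}, Monatsh. Math. \textbf{162} (2011), 19--27;
arXiv:1002.0941.

\bibitem{ABr}
G.~Averkov and L.~Br\"ocker, \emph{Minimal polynomial descriptions of
polyhedra and special semialgebraic sets}, Adv. Geom. \textbf{12} (2012),
447--459; arXiv:1002.0921.

\bibitem{AH1}
G.~Averkov and M.~Henk, \emph{Three-dimensional polyhedra can be described by
three polynomial inequalities}, Discrete Comput. Geom. \textbf{42} (2009),
166--186.

\bibitem{AH2}
G.~Averkov and M.~Henk, \emph{Representing simple $d$-dimensional polytopes by
$d$ polynomials}, Math. Program. \textbf{126} (2011), 203--230.

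\bibitem{Be}
A.~Bernig, \emph{Constructions for the theorem of Br\"ocker and Scheiderer},
Diplomarbeit, Universit\"at Dortmund, 1998.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer,
Berlin, 1998.

\bibitem{BGH}
H.~Bosse, M.~Gr\"otschel, and M.~Henk, \emph{Polynomial inequalities
representing polyhedra}, Math. Program. \textbf{103} (2005), 35--44;
arXiv:math/0307190.

\bibitem{Br}
L.~Br\"ocker, \emph{On basic semialgebraic sets}, Exposition. Math.
\textbf{9} (1991), 289--334.

\bibitem{BM}
J.~Bur\'esi and L.~Mah\'e, \emph{Reducing inequalities with bounds}, Math. Z.
\textbf{227} (1998), 231--243.

\bibitem{CM}
A.~\c{C}ivril and M.~Magdon-Ismail, \emph{On selecting a maximum volume
sub-matrix of a matrix and related problems}, Theoret. Comput. Sci.
\textbf{410} (2009), 4801--4811.

\bibitem{GT}
S.~A. Goreinov and E.~E. Tyrtyshnikov, \emph{The maximal-volume concept in
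approximation by low-rank matrices}, Contemp. Math. \textbf{280} (2001),
47--51.

\bibitem{GH}
M.~Gr\"otschel and M.~Henk, \emph{The representation of polyhedra by
polynomial inequalities}, Discrete Comput. Geom. \textbf{29} (2003), 485--504.

\bibitem{Sch}
C.~Scheiderer, \emph{Stability index of real varieties}, Invent. Math.
\textbf{97} (1989), 467--483.

\bibitem{Wa}
J.~Warren, \emph{Barycentric coordinates for convex polytopes}, Adv. Comput.
Math. \textbf{6} (1996), 97--108.

\bibitem{Zi}
G.~M. Ziegler, \emph{Lectures on polytopes}, Graduate Texts in Mathematics,
vol. 152, Springer, New York, 1995.

\end{thebibliography}

\end{document}
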